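# Paying for Depth Only Once: Linear and Subquadratic Optimal Decision Rules for Hierarchical F-Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic hierarchical classifier must turn its output distribution into a prediction, and the best prediction depends on the evaluation metric. For the hierarchical $\mathrm{hF}_\beta$ score on a tree with $N$ nodes and $D$ levels, Plaud et al. (2025) state a decoding time of $\mathcal O(D^2N)$. We give an exact deterministic decoder that runs in time
$$\mathcal O\big(N+\min\{D^3,\ N/U^*\}\log^4 D\big),$$
where $U^*$ is the optimal expected score. We also prove that $U^*\ge 1/\sqrt N$. The running time is therefore linear for depths up to nearly $N^{1/3}$, and $\mathcal O(N^{3/2}\log^4N)$ on every tree. It is near-linear at any depth when $U^*$ is bounded away from zero. Along the way, we show that the earlier pruning rule can discard the optimal prediction, and we correct it. The corrected rule also yields exact decoders for non-tree hierarchies and for the hierarchical Jaccard score.

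## 1. Introduction

When classes form a taxonomy, an uncertain classifier can hedge. Faced with a blurred photograph, it may answer *dog*, or list two breeds, instead of committing to one breed. The $\mathrm{hF}_\beta$ scores reward such answers according to their overlap with the ancestors of the true class. Making the best use of a model then means maximizing the expected score over exponentially many sets of nodes, once for every test sample.

The main theorem of Plaud et al. (2025, Theorem 4.7) solves this problem in time $\mathcal O(D^2N)$. Their algorithm traverses the hierarchy once for each possible size of the prediction. An optimal prediction can have $\Theta(D^2)$ nodes, so a better bound on its size cannot reduce the number of traversals. Once the depth reaches $\sqrt N$, the cost is quadratic in $N$.

**Contributions.** After setting up the problem (Section 3), we prove two pruning rules (Section 4.1). The first corrects the rule of Plaud et al. The second becomes stricter as the prediction grows. We then treat all prediction sizes together, on a compressed copy of the hierarchy (Section 4.2). This gives our main result, Theorem 4, which is compared with the earlier bound below. Section 4.3 extends the approach to other hierarchies and to another metric.

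| Regime | Earlier bound, $\min\{D^2N,N^2\}$ | Theorem 4 |
|---|---|---|
| $D=\Theta(\log N)$ | $N\log^2N$ | $N$ |
| $D=N^{1/4}$ | $N^{3/2}$ | $N$ |
| $D\ge\sqrt N$ | $N^2$ | $N^{3/2}\log^4N$ |
| $D\ge\sqrt N$ and $U^*=\Omega(1)$ | $N^2$ | $N\log^4N$ |

## 2. Related work

Exact maximization of expected F-scores was first studied without a hierarchy. Jansche (2007) and Ye et al. (2012) treat independent labels, and Dai and Li (2023) use the fast Fourier transform in that setting. Waegeman et al. (2014) allow any distribution. They fix the size $k$ of the prediction, select the $k$ best labels, and then optimize over $k$. We keep this decomposition. Lipton et al. (2014) relate the optimal threshold to the optimal score, and our second pruning rule is in the same spirit.

In hierarchical classification, optimal rules are known for the HMC-loss (Bi and Kwok, 2012), for the tree distance (Ramaswamy et al., 2015) and for sets of bounded representation complexity (Mortier et al., 2022). The closest work is that of Plaud et al. (2025), who adapt the decomposition by size to $\mathrm{hF}_\beta$ (Kiritchenko et al., 2006). The idea of pruning by deleting one node from an optimal prediction is theirs. We know of no later improvement of their bound.

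Our algorithm also uses three classical tools: heavy paths (Sleator and Tarjan, 1983), selection in sorted lists (Frederickson and Johnson, 1982) and fast evaluation of Cauchy sums (Gerasoulis, 1988). What is new is the pair of pruning rules, and the way they let these tools handle all sizes at once.

## 3. Problem formulation

**Hierarchy.** The hierarchy is a tree with node set $\mathcal N$, leaf set $\mathcal L$ and root $\mathbf r$. Let $N=|\mathcal N|\ge2$. For a node $n$, let $\mathcal A(n)$ be its set of ancestors and $\mathcal L(n)$ the set of leaves below it, both taken inclusively. We write $s(n)=|\mathcal A(n)|$ and $D=\max_n s(n)$, so that $D=d_{\max}+1$ in the notation of Plaud et al. An *antichain* is a set of nodes none of which is a proper ancestor of another.

**Model.** We are given a distribution $p$ on $\mathcal L$, and we set $p(n)=\sum_{l\in\mathcal L(n)}p(l)$.

**Metric.** A prediction is scored after adding all ancestors of its nodes. We therefore identify it with a *closed* set, meaning a nonempty set $H\subseteq\mathcal N$ that contains the ancestors of its elements. With $c_H(l)=|H\cap\mathcal A(l)|$,
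$$\mathrm{hF}_\beta(H,l)=\frac{(1+\beta^2)\,c_H(l)}{|H|+\beta^2s(l)}.$$

**Remark.** As in the earlier work, $\beta>0$ is fixed and running times count operations on real numbers. We allow the four arithmetic operations, square roots and comparisons, and no rounding.

### 3.1 Bayes-optimal decoding

Put $\gamma=1+\beta^2$, $b_l=\beta^2s(l)$ and $B=\beta^2D$. For $k\ge1$, define the node scores
$$\Delta_k(n)=\sum_{l\in\mathcal L(n)}\frac{p(l)}{k+b_l}.$$
The expected $\mathrm{hF}_\beta$ score of $H$ is $\gamma\,u(H)$, where
$$u(H)=\sum_{l\in\mathcal L}\frac{p(l)\,c_H(l)}{|H|+b_l}=\sum_{n\in H}\Delta_{|H|}(n).\tag{1}$$

**Definition (Optimal prediction).** A closed set is *optimal* if it maximizes $u$. We denote the maximum by $V$, and the optimal expected score by $U^*=\gamma V\le1$.

We do not assume that the optimum is unique. For each $k$, rank the nodes by decreasing $\Delta_k$, breaking ties by preorder. A parent always precedes its children in this ranking. Hence, if $R$ is closed and $|R|\ge k$, its first $k$ nodes form a closed set $\mathrm{top}_k(R)$. By (1), this set maximizes $u$ among the closed subsets of $R$ of size $k$.

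## 4. Fast optimal decoding strategies

### 4.1 Pruning the hierarchy

Lemma 4.6 of Plaud et al. excludes a node $n$ when $p(n)<1/(1+\beta^2\max_{l\in\mathcal L(n)}s(l))$. This rule is not valid when leaves have different depths, even if the maximum is replaced by $D$. Appendix B.1 gives a counterexample with three levels. The threshold $1/(1+\beta^2D)$ becomes valid once each leaf probability is reweighted by $1/(1+b_l)$ and the weights are normalized.

**Lemma 1.** *Every optimal set is contained in*
$$Q=\Big\{n\in\mathcal N:\ \Delta_1(n)\ge\frac{\Delta_1(\mathbf r)}{1+B}\Big\}.$$
*The set $Q$ is closed, $|Q|\le D(1+B)$, and every antichain in $Q$ has at most $1+B$ nodes.*

Using $Q$ as the candidate set restores the earlier $\mathcal O(D^2N)$ theorem. For deep hierarchies, however, $Q$ may be too wide. We then use two further facts: the optimal score is never very small, and large optimal predictions contain only fairly likely nodes.

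**Lemma 2.** *Let $\bar s=\sum_lp(l)s(l)$. Then $U^*\ge\max\{1/\bar s,\ \bar s/N\}\ge\max\{1/D,\ 1/\sqrt N\}$.*

**Lemma 3.** *If $H$ is optimal and $|H|=k$, then every $n\in H$ satisfies*
$$p(n)\ge\frac{V}{1+2\gamma}\sqrt{\frac kN}.$$

The three lemmas are proved in Appendix C.1. Appendix B.2 shows that the bounds of Lemmas 1 and 2 are tight up to constants.

### 4.2 General algorithm

**Theorem 4.** *For every hierarchy and every $p$, an optimal prediction for $\mathrm{hF}_\beta$ can be computed deterministically in time*
$$\mathcal O(N+W\log^4D),\qquad\text{where } W=\min\{D^3,\ N/U^*\}.$$
*In particular, the running time is*

1. *$\mathcal O(N)$ if $D\le N^{1/3}/\log^{4/3}N$;*
2. *$\mathcal O(N^{3/2}\log^4N)$ for every input;*
3. *$\mathcal O(N\log^4D)$ if $U^*$ is at least a positive constant.*

*Sketch of the proof.* The steps are listed in Algorithm 1.

- After one linear-time stage, only $Q$ and $\mathcal O(W)$ aggregated leaf masses remain.
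- We cut $Q$ into downward chains, along which every $\Delta_k$ is already sorted. For size $k$, Lemmas 1 and 3 leave $M_k$ relevant chains, with $\sum_kM_k=\mathcal O(W)$.
- The $k$ best nodes of these chains can be located in $\mathcal O(\log D)$ rounds, reading one score per chain in each round.
- A single score may be expensive to compute. We therefore run all sizes side by side and evaluate the scores requested in a round together, at polylogarithmic cost each.

The full proof is in Appendix C.3.

> **Algorithm 1** (Theorem 4)
> 1. Compute $Q$. Merge the leaves that have the same depth and the same lowest ancestor in $Q$.
> 2. Compute $\widetilde V=\max\{u(\mathrm{top}_k(Q)):k=1,2,4,\dots,\ k\le|Q|\}$.
> 3. Cut $Q$ into chains by linking each node to its most probable child in $Q$. For $k\le|Q|$, let $R_k$ be the union of the chains whose top node has probability at least $\theta_k=\widetilde V\sqrt{k/N}/(1+2\gamma)$.
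> 4. Find $H_k=\mathrm{top}_k(R_k)$ simultaneously for all $k$ with $|R_k|\ge k$.
> 5. Evaluate all the $u(H_k)$ and return the best $H_k$.

The linear bound cannot be improved.

**Proposition 5.** *On any hierarchy, a deterministic exact decoder must read at least $|\mathcal L|-1$ probabilities in the worst case. This is $\Omega(N)$ when every internal node has at least two children.*

Theorem 4 uses fast polynomial arithmetic, which is delicate in floating point. This can be avoided at the price of an exponentially small loss.

**Theorem 6.** *For $0<\varepsilon<1/2$, a prediction with expected score at least $(1-\varepsilon)U^*$ can be computed in time $\mathcal O(N+W\log D\,\log(D/\varepsilon))$. The algorithm multiplies no polynomials, and it computes every node score as a sum of non-negative terms.*

Both statements are proved in Appendix C.4.

### 4.3 Other hierarchies and metrics

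Plaud et al. leave non-tree hierarchies to future work. Consider a directed acyclic graph with a single root, whose sinks are the classes. The definitions of Section 3 carry over, with $D=\max_l|\mathcal A(l)|$.

**Proposition 7.** *Given the lists $\mathcal A(l)$ and a topological order of the nodes, an optimal prediction for $\mathrm{hF}_\beta$ can be computed in time $\mathcal O\big(\sum_l|\mathcal A(l)|+D^4\log^3D\big)$.*

They also list the hierarchical Jaccard score $|H\cap\mathcal A(l)|/|H\cup\mathcal A(l)|$ without giving a decoder. For arbitrary distributions over sets, maximizing the expected Jaccard score is NP-hard (Chierichetti et al., 2010).

**Proposition 8.** *On a tree, an optimal prediction for the hierarchical Jaccard score can be computed in time $\mathcal O(N+D^6)$.*

The proofs are in Appendix C.5.

**Summary of contributions.** In the earlier bound, the depth multiplies the size of the hierarchy. In Theorem 4, it only affects an additive term, and this term never exceeds $\mathcal O(N^{3/2}\log^4N)$.

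## 5. Conclusion

Exact $\mathrm{hF}_\beta$ decoding takes linear time for all depths up to nearly $N^{1/3}$, and subquadratic time on every tree. Our bound exceeds near-linear time only when the hierarchy is very deep and every prediction has a vanishing expected score. Whether the exponent $3/2$ can be lowered in that case remains open.

## References

- W. Bi and J. T. Kwok. Hierarchical multilabel classification with minimum Bayes risk. *ICDM*, 2012.
- F. Chierichetti, R. Kumar, S. Pandey and S. Vassilvitskii. Finding the Jaccard median. *SODA*, 2010.
- B. Dai and C. Li. RankSEG: a consistent ranking-based framework for segmentation. *JMLR*, 2023.
- G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *JCSS* 24, 1982.
- J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.
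- A. Gerasoulis. A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. *Math. Comp.* 50, 1988.
- L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.
- M. Jansche. A maximum expected utility framework for binary sequence labeling. *ACL*, 2007.
- S. Kiritchenko, S. Matwin, R. Nock and A. F. Famili. Learning and evaluation in the presence of class hierarchies. *Canadian AI*, 2006.
- Z. C. Lipton, C. Elkan and B. Narayanaswamy. Thresholding classifiers to maximize F1 score. arXiv:1402.1892, 2014.
- T. Mortier, E. Hüllermeier, K. Dembczyński and W. Waegeman. Set-valued prediction in hierarchical classification with constrained representation complexity. *UAI*, 2022.
- R. Plaud, A. Perez-Lebel, M. Labeau, A. Saillenfest and T. Bonald. To each metric its decoding: post-hoc optimal decision rules of probabilistic hierarchical classifiers. *ICML*, 2025. arXiv:2506.01552.
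- H. Ramaswamy, A. Tewari and S. Agarwal. Convex calibrated surrogates for hierarchical classification. *ICML*, 2015.
- D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *JCSS* 26, 1983.
- W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR* 15, 2014.
- N. Ye, K. M. A. Chai, W. S. Lee and H. L. Chieu. Optimizing F-measure: a tale of two approaches. *ICML*, 2012.

## Appendix A. Limitations

Our results count operations on reals, not bit operations, and their constants depend polynomially on $1+\beta^2$. We report no experiments and make no claim about running times on particular benchmarks. Optimality is always relative to the supplied distribution $p$.

## Appendix B. Additional content

### B.1 A counterexample to the earlier pruning rule

Let $\beta=1$. The root has five children. One is a leaf $a$ with $p(a)=0.24$. Each of the other four has two leaf children, each of probability $0.095$. Thus $D=B=3$.

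We have $\Delta_1(\mathbf r)=0.24/3+0.76/4=0.27$, so the threshold of Lemma 1 is $0.0675$. Moreover $\Delta_1(a)=0.08$, while the other children of the root have $\Delta_1=0.0475$. Hence $Q=\{\mathbf r,a\}$. The two candidates have expected scores
$$2u(\{\mathbf r\})=0.54,\qquad 2u(\{\mathbf r,a\})=2\Big(\frac{2\cdot0.24}{4}+\frac{0.76}{5}\Big)=0.544.$$
The unique optimum therefore contains $a$. Yet $p(a)$ is below both the earlier threshold $1/3$ and its global version $1/(1+D)=1/4$.

### B.2 Tightness of Lemmas 1 and 2

Let $\beta=1$. Attach $m$ disjoint paths of $m$ nodes to the root, and let $p$ be uniform. Then $D=m+1$ and $N=m^2+1$. Every closed set of size $k$ has
$$u(H)=\frac{k+m-1}{m(k+m+1)},$$
which increases with $k$. The unique optimum is thus the whole tree. It has $\Theta(D^2)$ nodes and $\Theta(D)$ leaves, and $U^*<2/m=\mathcal O(1/\sqrt N)$.

## Appendix C. Proofs

### C.1 Pruning rules

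**Lemma 9.** *Let $H$ be optimal with $|H|=k\ge2$, and let $j=k-1$. Every $n\in H$ satisfies*
$$\Delta_j(n)\ge\lambda:=\sum_l\frac{p(l)\,c_H(l)}{(k+b_l)(j+b_l)}.$$

*Proof.* The score $\Delta_j$ does not increase when we move down the hierarchy, so we may assume that $n$ has no child in $H$. Then $n\ne\mathbf r$ and $H\setminus\{n\}$ is closed. By (1) and optimality,
$$\sum_l\frac{p(l)c_H(l)}{j+b_l}-\Delta_j(n)=u(H\setminus\{n\})\le u(H)=\sum_l\frac{p(l)c_H(l)}{k+b_l}.$$
Rearranging gives the claim. ∎

*Proof of Lemma 1.* The set $Q$ contains $\mathbf r$, and it is closed because $\Delta_1$ is monotone. This settles the inclusion for the only closed set of size one.

Let $H$ be optimal with $|H|=j+1\ge2$, and let $n\in H$. Since $b_l\le B$, we have $\lambda\ge V/(j+B)$. Also $V\ge u(\{\mathbf r\})=\Delta_1(\mathbf r)$. Finally, $j\ge1$ and $b_l\le B$ imply
$$\frac{j+B}{j+b_l}\le\frac{1+B}{1+b_l}.$$
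Together with Lemma 9, these inequalities give
$$\Delta_1(\mathbf r)\le(j+B)\Delta_j(n)\le(1+B)\Delta_1(n),$$
so $n\in Q$.

For the size of $Q$, note that
$$\sum_{n\in\mathcal N}\Delta_1(n)=\sum_l\frac{s(l)p(l)}{1+b_l}\le D\,\Delta_1(\mathbf r).$$
Hence $|Q|\le D(1+B)$. The nodes of an antichain have disjoint leaf sets, so their scores $\Delta_1$ sum to at most $\Delta_1(\mathbf r)$. An antichain in $Q$ thus has at most $1+B$ nodes. ∎

*Proof of Lemma 2.* We consider the smallest and the largest prediction. By Jensen's inequality and $\bar s\ge1$,
$$u(\{\mathbf r\})\ge\frac1{1+\beta^2\bar s}\ge\frac1{\gamma\bar s}.$$
Since $s(l)\le N$,
$$u(\mathcal N)=\sum_l\frac{p(l)s(l)}{N+\beta^2s(l)}\ge\frac{\bar s}{\gamma N}.$$
This proves the first inequality. The second follows because $\bar s\le D$, and because $1/\bar s$ and $\bar s/N$ have product $1/N$. ∎

*Proof of Lemma 3.* If $k=1$, then $n=\mathbf r$ and $p(n)=1\ge V$. Let $k\ge2$ and $j=k-1\ge k/2$. By (1),
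$$\nu(l)=\frac{p(l)c_H(l)}{V(k+b_l)}$$
is a probability distribution on $\mathcal L$. We have $c_H(l)\le k$, and Lemma 2 gives $\bar s\le\gamma NV$. Therefore
$$\sum_l\nu(l)b_l^2\le\frac kV\sum_lp(l)b_l=\frac{k\beta^2\bar s}{V}\le\gamma^2kN.$$
By the Cauchy–Schwarz inequality, $\sum_l\nu(l)b_l\le\gamma\sqrt{kN}$. By Jensen's inequality,
$$\lambda=V\sum_l\frac{\nu(l)}{j+b_l}\ge\frac{V}{j+\gamma\sqrt{kN}}.$$
Since $p(n)\ge j\Delta_j(n)$, Lemma 9 yields
$$p(n)\ge\frac{V}{1+\gamma\sqrt{kN}/j}\ge\frac{V}{1+2\gamma\sqrt{N/k}}\ge\frac{V}{1+2\gamma}\sqrt{\frac kN}.$$
The last step uses $k\le N$. ∎

### C.2 Two subroutines

We use the following standard facts (von zur Gathen and Gerhard, 2013, Chapters 8 and 10). Two real polynomials of degree at most $z$ can be multiplied in $\mathcal O(z\log(z+1))$ operations. One such polynomial can be evaluated at $z$ points in $\mathcal O(z\log^2(z+1))$ operations. The roots of unity needed by the Fourier transform can be obtained with square roots.

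The first subroutine is an interval version of the fast Cauchy summation of Gerasoulis (1988).

**Lemma 10.** *Consider a list of $E$ pairs $(m_x,a_x)$ with $a_x>0$. Consider also $q$ queries $(I,t)$, where $I$ is an interval of the list and $t>0$. If the queries are all given in advance, the sums $\sum_{x\in I}m_x/(t+a_x)$ can be computed in total time $\mathcal O((E+q)\log^3(E+2))$.*

*Proof.* Build a balanced binary tree of blocks over the list. For each block, store its sum as a fraction of two polynomials in $t$, with denominator $\prod_x(t+a_x)$. For a block of $z$ items, both degrees are at most $z$, and the fraction is obtained from those of the two halves by three multiplications. The denominator does not vanish for $t>0$.

Split each query into $\mathcal O(\log(E+2))$ blocks. Suppose a block of $z$ items receives $y$ evaluation points. Processing them in groups of at most $z$ takes time $\mathcal O((z+y)\log^2(z+1))$. Summed over all blocks, $z+y$ is $\mathcal O((E+q)\log(E+2))$. ∎

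The second subroutine is selection in sorted lists (Frederickson and Johnson, 1982). We prove the version we need, which has few rounds of access.

**Lemma 11.** *Consider $M$ lists, each decreasing for a common strict total order, with known lengths summing to $Z_0$. Let $k\le Z_0$. The prefixes that together form the $k$ largest entries can be found in $\mathcal O(\log(Z_0+1))$ rounds. Each round reads at most one entry per list, at positions known when the round starts, and does $\mathcal O(M\log(M+1))$ other operations.*

*Proof.* We keep an active interval of length $z_i$ in each list $i$, and an integer $\rho$. The invariant is that the answer consists of the entries that precede the active intervals, together with the $\rho$ largest active entries. Initially all entries are active and $\rho=k$. Let $Z=\sum_iz_i$. We stop when $\rho\in\{0,Z\}$.

Suppose first that $\rho\le Z/2$. In each nonempty active interval, read the entry $x_i$ at position $\lceil3z_i/4\rceil$. Renumber these lists so that $x_1>x_2>\cdots$, and let $a$ be the least index with $z_1+\dots+z_a>2Z/3$.

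At least $\frac34(z_1+\dots+z_a)>Z/2\ge\rho$ active entries are greater than or equal to $x_a$. Hence no active entry less than or equal to $x_a$ is in the answer. In each list $i\ge a$, deactivate $x_i$ and all later entries. This removes more than $z_i/4$ entries from list $i$. By minimality of $a$, we have $\sum_{i\ge a}z_i\ge Z/3$. Thus $Z$ decreases by more than $Z/12$.

If $\rho>Z/2$, apply the same step to the reversed order, with $Z-\rho$ in place of $\rho$. The deactivated entries are now prefixes of the active intervals, and they belong to the answer. We subtract their number from $\rho$.

In both cases $Z$ is multiplied by at most $11/12$, which bounds the number of rounds. ∎

### C.3 Proof of Theorem 4

We follow Algorithm 1. Fix an optimal set $H^*$, and let $k^*=|H^*|$. By Lemma 1, $H^*\subseteq Q$ and $k^*\le|Q|$.

**Step 1: compression.** In time $\mathcal O(N)$, compute $s(n)$, $p(n)$, $\Delta_1(n)$, the set $Q$, and the lowest ancestor in $Q$ of every leaf.

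Group the leaves by this ancestor and by their value of $s$. Each group becomes a *record* $x=(n_x,s_x,m_x)$, where $n_x$ is the common ancestor, $s_x$ is the common value of $s$, and $m_x$ is the total probability. A radix sort on the pair (preorder rank of $n_x$, $s_x$) forms and orders the records in time $\mathcal O(N)$.

The number $E$ of records and the size of $Q$ are both at most $\min\{N,D|Q|\}$. This is $\mathcal O(W)$, since $|Q|=\mathcal O(D^2)$ and $N\le N/U^*$. In particular, their logarithms are $\mathcal O(\log D)$.

For $n\in Q$, the records whose node lies in the subtree of $n$ form an interval $I(n)$ of the list, and
$$\Delta_k(n)=\sum_{x\in I(n)}\frac{m_x}{k+\beta^2s_x}.\tag{2}$$

**Step 2: estimating the optimum.** For one value of $k$, a bottom-up pass on $Q$ computes all the scores (2) in time $\mathcal O(E+|Q|)$. Sorting them gives $\mathrm{top}_k(Q)$. There are $\mathcal O(\log D)$ values of $k$, so this step costs $\mathcal O(W\log^2D)$.

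We claim that
$$V/2\le\widetilde V\le V.\tag{3}$$
The upper bound holds because each $\mathrm{top}_k(Q)$ is closed. For the lower bound, let $k$ be the power of two with $k\le k^*<2k$. The $k$ best nodes of $H^*$ carry at least a fraction $k/k^*$ of its total $\Delta_k$-score. Since $\Delta_k\ge\Delta_{k^*}$,
$$u(\mathrm{top}_k(Q))\ge\frac k{k^*}\sum_{n\in H^*}\Delta_k(n)\ge\frac V2.$$

**Step 3: chains.** Link each node of $Q$ that has a child in $Q$ to one such child of largest probability. This partitions $Q$ into downward chains. We call the top node of a chain its *head*. The bottom nodes of the chains form an antichain in $Q$, so there are at most $1+B$ chains.

Sort the chains by decreasing probability of their heads. Then $R_k$ is the union of the first $M_k$ chains, for some $M_k$, and both $M_k$ and $|R_k|$ are found in time $\mathcal O(M_k)$. We need three properties.

*(a) The set $R_k$ is closed.* It contains $\mathbf r$ because $\theta_k\le1$. If $n\in R_k$ and $n'$ is an ancestor of $n$ on another chain, then the head of that chain is an ancestor of the head of the chain of $n$. Its probability is therefore at least $\theta_k$, so $n'\in R_k$.

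*(b) We have $H^*\subseteq R_{k^*}$.* Every $n\in H^*$ lies in $Q$, and $p(n)\ge\theta_{k^*}$ by Lemma 3 and (3). The head of its chain is at least as probable.

*(c) We have $M_k\le1/\theta_k$.* On each of the $M_k$ chains, take the lowest node of probability at least $\theta_k$. Suppose that one such node $n$ were a proper ancestor of another. Then $n$ would have a child in $Q$ of probability at least $\theta_k$. The child linked to $n$ would also have probability at least $\theta_k$, contradicting the choice of $n$. These nodes thus form an antichain, and their probabilities sum to at most $1$.

The bound $M_k\le1+B$ gives $\sum_{k\le|Q|}M_k\le D(1+B)^2$. Property (c) and (3) give
$$\sum_{k\le|Q|}M_k\le\frac{2(1+2\gamma)\sqrt N}{V}\sum_{k\le N}\frac1{\sqrt k}\le\frac{4\gamma(1+2\gamma)N}{U^*}.$$
Together, the two bounds show that
$$\sum_{k\le|Q|}M_k=\mathcal O(W).\tag{4}$$

**Step 4: selection for all sizes.** Each chain is sorted for the ranking by $\Delta_k$, whatever $k$ is. For every $k$ with $|R_k|\ge k$, start the procedure of Lemma 11 on the $M_k$ chains of $R_k$. Advance all these procedures together, one round at a time.

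By (4), one round requests $\mathcal O(W)$ scores in total. By (2), each request is an interval query on the list of records. One call to Lemma 10 answers them all in time $\mathcal O(W\log^3D)$, and the remaining work of the round is $\mathcal O(W\log D)$.

There are $\mathcal O(\log D)$ rounds, so this step costs $\mathcal O(W\log^4D)$. It returns each $H_k$ as a list of $M_k$ prefix lengths.

**Step 5: evaluation.** Let $C=(n_1,\dots,n_z)$ be a chain, listed from its head. The intervals $I(n_1)\supseteq\dots\supseteq I(n_z)$ are nested. For $x\in I(n_1)$, let $e_C(x)$ be the number of these intervals that contain $x$. By (2), for $1\le j\le z$,
$$\sum_{i\le j}\Delta_k(n_i)=j\,\Delta_k(n_j)+\sum_{x\in I(n_1)\setminus I(n_j)}\frac{e_C(x)\,m_x}{k+\beta^2s_x}.\tag{5}$$

For each chain, build a copy of $I(n_1)$ with weights $e_C(x)m_x$. This takes time $\mathcal O(|I(n_1)|+z)$. Formula (5) then needs one interval query on the original list and two on this copy.

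It remains to bound the total length of the copies. A head other than $\mathbf r$ has at most half the probability of its parent, because its linked sibling is at least as probable. On the other hand, every $n\in Q$ satisfies
$$p(n)\ge\Delta_1(n)\ge\frac{\Delta_1(\mathbf r)}{1+B}\ge\frac1{(1+B)^2}.$$
A path from the root therefore meets at most $1+2\log_2(1+B)$ heads. Each record thus appears in $\mathcal O(\log D)$ copies, and the copies have total length $\mathcal O(W\log D)$.

By (1), $u(H_k)$ is a sum of at most $M_k$ expressions of the form (5). By (4), one call to Lemma 10 on the concatenation of all the lists computes every $u(H_k)$ in time $\mathcal O(W\log^4D)$.

**Conclusion.** By (a), each $H_k$ is closed. By (b), $H_{k^*}$ is computed and $u(H_{k^*})\ge u(H^*)$. The returned set is therefore optimal, and it can be written out in time $\mathcal O(N)$. The total time is $\mathcal O(N+W\log^4D)$.

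Statement 1 of the theorem follows from $W\le D^3$. Statements 2 and 3 follow from $W\le N/U^*$, together with Lemma 2 for statement 2. ∎

### C.4 Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Answer $0$ to each of the first $|\mathcal L|-2$ probabilities read. If the decoder stops without reading more, two leaves $l\ne l'$ remain unread. The point masses at $l$ and at $l'$ both agree with the answers. Their unique optimal predictions are $\mathcal A(l)$ and $\mathcal A(l')$, so the decoder fails on one of them. If every internal node has at least two children, then $|\mathcal L|>N/2$. ∎

*Proof of Theorem 6.* Keep Steps 1 to 3, which cost $\mathcal O(N+W\log^2D)$. In Steps 4 and 5, we replace Lemma 10 by a truncated expansion, as in multipole methods (Greengard and Rokhlin, 1987).

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. For a size $k$, let $T$ be the power of two with $T/2<k\le T$. For $b>0$, we have $0\le(T-k)/(T+b)<1/2$. Hence
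$$\sum_{i=0}^{J-1}\frac{(T-k)^i}{(T+b)^{i+1}}=\frac{1}{k+b}\Big(1-\Big(\frac{T-k}{T+b}\Big)^J\Big)\in\Big[\frac{1-\varepsilon}{k+b},\ \frac1{k+b}\Big].$$
For $n\in Q$, define
$$\mu_{T,i}(n)=\sum_{x\in I(n)}\frac{m_x}{(T+\beta^2s_x)^{i+1}},\qquad\widetilde\Delta_k(n)=\sum_{i=0}^{J-1}(T-k)^i\mu_{T,i}(n).$$
Then $(1-\varepsilon)\Delta_k\le\widetilde\Delta_k\le\Delta_k$, and $\widetilde\Delta_k$ does not increase down the tree.

There are $\mathcal O(J\log D)$ pairs $(T,i)$. Bottom-up passes give all the $\mu_{T,i}(n)$ in time $\mathcal O(WJ\log D)$. Within the same bound, we compute their prefix sums along the chains. Any score $\widetilde\Delta_k(n)$, or any sum of these scores over a prefix of a chain, now costs $\mathcal O(J)$.

Run Steps 4 and 5 with $\widetilde\Delta_k$ in place of $\Delta_k$. By (4) and Lemma 11, this takes time $\mathcal O(W(J+\log D)\log D)$. The output $\widehat H$ maximizes $\tilde u(H)=\sum_{n\in H}\widetilde\Delta_{|H|}(n)$ over the closed sets $H$ with $H\subseteq R_{|H|}$. This family contains $H^*$, so
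$$u(\widehat H)\ge\tilde u(\widehat H)\ge\tilde u(H^*)\ge(1-\varepsilon)V.\qquad∎$$

### C.5 Other hierarchies and metrics

*Proof of Proposition 7.* Identity (1) still holds, and $\Delta_k$ does not increase along edges. With ties broken by the topological order, $\mathrm{top}_k(R)$ is closed whenever $R$ is. The proofs of Lemma 9 and Lemma 1 apply unchanged, except for the antichain bound, which we do not need. Thus $Q$ contains every optimal set and $|Q|=\mathcal O(D^2)$.

One scan of the lists $\mathcal A(l)$ computes $\Delta_1$, and hence $Q$. A second scan computes, for each $n\in Q$ and $s\le D$, the total probability of the classes $l\in\mathcal L(n)$ with $s(l)=s$. For each $n\in Q$, Lemma 10 then gives $\Delta_k(n)$ for all $k\le|Q|$ in time $\mathcal O(D^2\log^3D)$. Finally, for each $k\le|Q|$, sort $Q$ by $\Delta_k$ and evaluate $\mathrm{top}_k(Q)$. The best of these sets is optimal, and the total time is as claimed. ∎

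*Proof of Proposition 8.* Let $J^*$ be the optimal expected Jaccard score, and put
$$\mu(n)=\sum_{l\in\mathcal L(n)}\frac{p(l)}{s(l)}.$$
Predicting the root shows that $J^*\ge\mu(\mathbf r)\ge1/D$.

Let $H$ be optimal for this score, with $|H|=k\ge2$, and let $n\in H$ have no child in $H$. Write $z_l=|H\cup\mathcal A(l)|$, so that $\max\{k,s(l)\}\le z_l\le k+D$.

Deleting $n$ lowers the score by $1/z_l$ when $l\in\mathcal L(n)$. Otherwise it raises the score by
$$\frac{c_H(l)}{z_l(z_l-1)}\ge\frac{c_H(l)}{z_l(k+D)}.$$
By optimality,
$$\sum_{l\notin\mathcal L(n)}\frac{p(l)c_H(l)}{z_l}\le(k+D)\sum_{l\in\mathcal L(n)}\frac{p(l)}{z_l}.$$
Adding the terms with $l\in\mathcal L(n)$ to both sides gives
$$\mu(\mathbf r)\le J^*\le\sum_{l\in\mathcal L(n)}p(l)\,\frac{k+c_H(l)+D}{z_l}\le\sum_{l\in\mathcal L(n)}p(l)\Big(2+\frac D{s(l)}\Big)\le3D\,\mu(n).$$
Since $\mu$ is monotone, every optimal set lies in the closed set $Q'=\{n:\mu(n)\ge1/(3D^2)\}$. As $\sum_n\mu(n)=1$, we have $|Q'|\le3D^2$.

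Fix $k\le|Q'|$. Let $g_{k,l}(c)=c/(k+s(l)-c)$, and define
$$\omega_k(n)=\sum_{l\in\mathcal L(n)}p(l)\big[g_{k,l}(s(n))-g_{k,l}(s(n)-1)\big].$$
For a closed set $H$, the intersection $H\cap\mathcal A(l)$ is an initial segment of the path from $\mathbf r$ to $l$. By telescoping, a closed set of size $k$ has expected score $\sum_{n\in H}\omega_k(n)$.

As in Step 1 of Appendix C.3, we tabulate the leaf masses by depth below every node of $Q'$, in time $\mathcal O(N+D^3)$. For each $k$, the weights $\omega_k$ on $Q'$ then cost $\mathcal O(D^3)$.

We find the heaviest closed subset of $Q'$ of size $k$ by the usual tree knapsack recursion. For each node, it stores the best weight of a subtree rooted there, for every size, and it merges the children one at a time. A merge costs a constant times the product of the two sizes. Each pair of nodes is thus charged $\mathcal O(1)$ times, and the recursion takes time $\mathcal O(|Q'|^2)=\mathcal O(D^4)$. Trying all $k\le3D^2$ gives a total time of $\mathcal O(N+D^6)$. ∎
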